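# Farsighted Optimism: A Meta-Algorithm for Constant and Nearly Optimal Regret in General Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present *Farsighted Optimism*, which turns Follow-the-Regularized-Leader (FTRL) into uncoupled dynamics with constant individual regret in every smooth convex game. It accepts any strongly convex regularizer of bounded range, in any norm, and players may use different regularizers. This removes both the $\log T$ factor and the intrinsic Lipschitzness assumption from the main theorem on Cautious Optimism (Soleymani, Piliouras and Farina, 2025). For convex games with $n$ players in dimension $d$, the best known regret drops from $O(n\log^2 d\log T)$ to $O(n\log d)$. For $L$-smooth finite games we obtain $O(\min\{1+nL,\sqrt n\}\log d)$. We then prove that these rates are nearly optimal. In particular, unless $d$ is doubly exponential in $n$, all learning dynamics incur regret $\Omega\big(\sqrt n\log d/\sqrt{\log(n\log d)}\big)$ in some finite game. This holds even for randomized, centralized dynamics with exact feedback.

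## 1 Introduction

When the players of a repeated game all have small regret, their average play is close to a coarse correlated equilibrium (CCE). The error after $T$ rounds is the largest individual regret divided by $T$. An adversary can force regret of order $\sqrt T$. In self-play, however, utilities change only when strategies do, and much smaller regret is possible.

Horizon-independent regret has recently been obtained in finite games, by algorithms designed for the simplex. Two questions remain. Is constant regret available to regularized learning in general, on arbitrary convex strategy sets? And how must the constant depend on the size of the game? We answer the first question positively, and the second up to a factor of at most $O(\log(n\log d))$.

### 1.1 Prior Work and Context for Farsighted Optimism

Syrgkanis et al. [2015] proved $O(T^{1/4})$ regret for the optimistic FTRL (OFTRL) of Rakhlin and Sridharan [2013]. Daskalakis et al. [2021] obtained polylogarithmic regret for Optimistic Hedge. Anagnostides et al. [2022] and Farina et al. [2022] reached $O(\log T)$ by bounding the path length of play, the latter in all convex games.

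Our starting point is the Cautious Optimism of Soleymani et al. [2025], in which a player slows down when its regret is very negative. Their main theorem gives regret $O(n\,\Gamma_\psi\log T)$, where $\Gamma_\psi=\gamma/\mu$, for every regularizer $\psi$ that is $\mu$-strongly convex and $\gamma$-intrinsically Lipschitz. To our knowledge, its extension to convex games is still the best result in that setting.

In finite games, Liu et al. [2026] and Abbadi et al. [2026] removed the dependence on $T$. Ha [2026] did so for Optimistic Hedge, although the constant there can be exponential in the size of the game [Dagan et al., 2026]. The best known bound is $O(\sqrt n\log d)$, due to Soleymani and Piliouras [2026]. Ha and Luo [2026] match it and leave its optimality open. Tsuchiya [2026] proves an $\Omega(\log d)$ lower bound in two-player zero-sum games. We know of no earlier algorithm-independent lower bound that grows with $n$.

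| Method | Finite games | Convex games |
|---|---|---|
| LRL-OFTRL [Farina et al., 2022] | $O(nd\log T)$ | $O(nd\log T)$ |
| COFTRL [Soleymani et al., 2025] | $O(n\log^2d\log T)$ | $O(n\log^2d\log T)$ |
| ECHO-OFTRL [Liu et al., 2026] | $O(n^{21}\log^4d)$ | – |
| HOOD [Abbadi et al., 2026] | $O(n^3\log^2d)$ | – |
| MORM [Soleymani and Piliouras, 2026], CAOH [Ha and Luo, 2026] | $O(\sqrt n\log d)$ | – |
| **FOFTRL [this paper]** | $O(\sqrt n\log d)$ | $O(n\log d)$ |
| **Lower bounds [this paper]** | $\Omega(\sqrt{n/\Lambda}\,\log d)$ | $\Omega((n/\Lambda)\log d)$ |

*Table 1. Individual regret in self-play in the $\ell_1$ geometry, with smoothness $L=1$ and $\Lambda=\log(n\lfloor\log_2d\rfloor)$. Section 6 gives the hypotheses of the lower bounds.*

### 1.2 Contributions and Techniques

**Constant regret for general learners.** Theorem 4.6 bounds every player's regret by $41\max\{1,nL\}R$ at all horizons, where $R$ bounds the range of the normalized regularizer. We can always take $R\le\Gamma_\psi$. So the theorem gains at least a factor $\log T$ for every regularizer in the main theorem of Soleymani et al. [2025]. For their best instances it gains a further factor $\log d$.

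**Near-optimality.** Theorem 6.1 shows that the minimax regret of $L$-smooth finite games is $\min\{\sqrt n,nL\}\log d$, up to a factor $O(\Lambda)$. For $L=1$ the gap is $O(\sqrt\Lambda)$. In that case our upper bound has the same order as the known one, and what is new is that it can hardly be improved. Theorem 6.2 shows that convex games are harder: there, deterministic dynamics need a nearly linear dependence on $n$.

**Techniques.** The new algorithmic idea is to play the *average of the next $M$ FTRL iterates*, computed as if the last utility vector were to persist. This makes the player earn $M$ times more negative regret per unit of path length. The main new step in the lower bound is a recursively defined Gaussian perturbation of the game, which stops exact feedback from leaking information through events of tiny probability.

We borrow several ideas. Slowing down on negative regret is due to Soleymani et al. [2025]. Optimistic steps larger than the update step appear in Hsieh et al. [2022] and in Soleymani and Piliouras [2026]. From the latter we also take the use of Hellinger distance to obtain $\sqrt n$. Our hard games adapt the chain constructions of oracle complexity [Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016].

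### 1.3 Organization of the Paper

Section 2 fixes the model. Section 3 presents the algorithm, Section 4 analyzes it, and Section 5 gives its cost and main instances. Section 6 states the lower bounds. Deferred proofs are in Appendices A and B.

## 2 Games and Learning Dynamics

Player $i\in[n]$ has a compact convex strategy set $\mathcal X_i$ in a finite-dimensional normed space. Its utility $\mathcal U_i(x)$ is concave and differentiable in $x_i$, with gradient $\nu_i(x)=\nabla_{x_i}\mathcal U_i(x)$.

**Assumption 2.1.** Each $\mathcal X_i$ has diameter at most $2$. For all profiles $x,x'$,
$$\|\nu_i(x)\|_*\le1,\qquad \|\nu_i(x)-\nu_i(x')\|_*\le L\sum_{j}\|x_j-x_j'\|.$$

This includes the convex games of Soleymani et al. [2025], where each $\mathcal X_i$ lies in the unit $\ell_1$ ball of $\mathbb R^d$. A *finite game* has $d\ge2$ actions per player and utilities in $[-1,1]$. Its mixed extension satisfies the assumption on the simplex $\Delta^d$, with the $\ell_1$ norm and some $L\le1$.

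In round $t$, player $i$ plays $x_i^{(t)}$ and observes $\nu_i^{(t)}=\nu_i(x^{(t)})$. We drop the index $i$ when discussing one player. For an interval $I$ of rounds, set
$$\mathrm{Reg}_I=\max_{x\in\mathcal X}\sum_{t\in I}\langle\nu^{(t)},x-x^{(t)}\rangle,\qquad V_I=\sum_{t\in I}\delta_t^2,\qquad\delta_t=\|\nu^{(t)}-\nu^{(t-1)}\|_*,$$
with $\nu^{(0)}=0$. For $I=[T]$ we write $\mathrm{Reg}^{(T)}$ and $V^{(T)}$. By concavity, $\mathrm{Reg}^{(T)}$ also bounds the regret measured with $\mathcal U_i$.

A *regularizer of range $R$* is a continuous, $1$-strongly convex function $\psi:\mathcal X\to\mathbb R$ with $\max\psi-\min\psi\le R$. We take $R\ge1/2$, which is automatic when $\mathcal X$ has diameter $2$. Define
$$F(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\psi(x)\},\qquad D(\theta',\theta)=F(\theta')-F(\theta)-\langle\theta'-\theta,Q(\theta)\rangle,$$
where $Q(\theta)=\nabla F(\theta)$ is the maximizer. We use the standard consequences of strong convexity
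$$\tfrac12\|Q(\theta')-Q(\theta)\|^2\le D(\theta',\theta)\le\tfrac12\|\theta'-\theta\|_*^2.\tag{1}$$

## 3 Farsighted Optimism

Each player divides time into its own epochs. Later epochs use a smaller learning rate and a longer lookahead.

> **Algorithm 1: Farsighted Optimistic FTRL (FOFTRL)**
>
> **Data:** a regularizer $\psi$ of range $R$ and a rate $\eta\in(0,1/4]$. Set $x^{(0)}=Q(0)$.
>
> **For** epochs $j=1,2,\dots$, set $M=j^2$ and $\lambda=\eta\,4^{1-j}$, and let $\bar x$ be the most recent strategy. In the $s$-th round of the epoch, which is round $t$ overall:
>
> 1. *Accumulate.* Let $\theta^{(t)}=\lambda\sum_{r=t-s+1}^{t-1}\nu^{(r)}$.
> 2. *Look ahead.* Let $y^{(t)}=\frac1M\sum_{k=1}^MQ\big(\theta^{(t)}+k\lambda\nu^{(t-1)}\big)$.
> 3. *Fade in.* With $\alpha_s=\frac\pi2\min\{1,s/M\}$, play $x^{(t)}=\cos^2(\alpha_s)\,\bar x+\sin^2(\alpha_s)\,y^{(t)}$ and observe $\nu^{(t)}$.
> 4. *Slow down.* End the epoch if the regret over its $s$ rounds is at most $-8R/\lambda$.

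Since $j\le2^{j-1}$, we always have $M\lambda\le\eta$. The first epoch is plain OFTRL.

The intuition for the design is as follows. Dividing a learning rate $\lambda$ by four costs regret of order $R/\lambda$. OFTRL earns negative regret of order $P/\lambda$ from a squared path length $P$. So it may travel a path length of order $R$ before it can afford each slowdown, and there can be $\log T$ slowdowns. With lookahead $M$, a path length of order $R/M$ suffices. The choice $M=j^2$ makes these lengths summable, and the fade-in makes the restarts equally cheap.

## 4 Analysis of Farsighted Optimism

Steps I–III concern one player facing an arbitrary sequence with $\|\nu^{(t)}\|_*\le1$. The game enters only in Step IV.

### 4.1 Step I: A One-Round Inequality

For a round $t$ and $0\le k\le M$, write $\theta_k=\theta^{(t)}+k\lambda\nu^{(t-1)}$ and $p_k=Q(\theta_k)$. Define the *credit* of the round as
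$$c^{(t)}=D(\theta_0,\theta_1)+\frac1{2M}D(\theta_M,\theta_1)\ \ge0.$$
The first term is the usual gain from optimism. The second is the gain from looking ahead.

**Lemma 4.1.** In every round,
$$F(\theta^{(t)}+\lambda\nu^{(t)})-F(\theta^{(t)})-\lambda\langle\nu^{(t)},y^{(t)}\rangle\le\tfrac12M\lambda^2\delta_t^2-c^{(t)}.$$

### 4.2 Step II: Regret and Credit across Epochs

The stopping rule has two effects. Each finished epoch pays for the next one, and no epoch accumulates much credit.

**Proposition 4.2.** For every $T$,
$$\mathrm{Reg}^{(T)}\le\frac R\eta+\frac\eta2V^{(T)}.$$
Moreover, every initial segment $I$ of an epoch satisfies $\sum_{t\in I}c^{(t)}\le11R+\frac12M\lambda^2V_I$.

### 4.3 Step III: Bounded Path Length

When the utility vector repeats, consecutive lookahead averages share all but one term. Their difference is then $(p_M-p_0)/M$, which the credit controls. We use this fact in two metrics, so we isolate the properties needed.

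**Definition 4.3.** A metric $\rho$ on $\mathcal X$ is *admissible* for $\psi$ if the following hold.

- **(A1)** $\rho^2$ is jointly convex, and $\rho(Q(\theta'),Q(\theta))^2\le2D(\theta',\theta)$ for all $\theta,\theta'$.
- **(A2)** If $p_k=Q(\theta+kv)$ and $M\|v\|_*\le1/4$, then
$$\rho\Big(\frac1M\sum_{k=1}^Mp_k,\ \frac1M\sum_{k=0}^{M-1}p_k\Big)^2\le\frac2{M^2}\rho(p_M,p_0)^2.$$
- **(A3)** For all $x,y\in\mathcal X$, the curve $\alpha\mapsto\cos^2(\alpha)x+\sin^2(\alpha)y$ is $2$-Lipschitz on $[0,\pi/2]$.

**Lemma 4.4.** The norm distance is admissible for every regularizer. The scaled Hellinger distance $\rho(p,q)=\sqrt2\,\|\sqrt p-\sqrt q\|_2$ is admissible for negative entropy on $(\Delta^d,\ell_1)$.

**Proposition 4.5 (Path length).** For every admissible $\rho$ and every $T$,
$$\sum_{t=1}^T\rho(x^{(t)},x^{(t-1)})^2\le760R+21\eta^2V^{(T)}.$$

### 4.4 Step IV: Regret Analysis

In self-play, the players' path lengths bound the variations $V_i^{(T)}$. Proposition 4.5 gives a bound in the other direction. For small $\eta$, the two bounds together force both quantities to stay bounded.

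**Theorem 4.6 (Main theorem).** Under Assumption 2.1, let $\kappa=\max\{1,nL\}$. Suppose each player runs FOFTRL with $\eta=1/(20\kappa)$ and its own regularizer of range $R$. Then for every player $i$ and every $T\ge1$,
$$\mathrm{Reg}_i^{(T)}\le41\,\kappa R.$$
In a finite game where all players use negative entropy, the same statement also holds with $\kappa=\sqrt{2n}$.

Furthermore, a safeguard that never triggers in self-play gives regret $41\kappa R+O(\sqrt{RT})$ against arbitrary utilities with $\|\nu^{(t)}\|_*\le 1$. On $(\Delta^d,\ell_1)$, the last term can be replaced by $O(\sqrt{T\log d})$.

**Corollary 4.7.** In self-play, the empirical distribution of the first $T$ rounds is a $(41\kappa R/T)$-approximate CCE.

## 5 Iteration Complexity and Special Instances of FOFTRL

**Iteration complexity.** One round changes the regret by at most $2$. Hence a completed epoch $j$ lasts at least $4R/\lambda\ge4^j$ rounds. Round $t$ therefore needs at most $(1+\log_4t)^2$ evaluations of $Q$, which can run in parallel. The stopping rule needs one linear maximization over $\mathcal X$.

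**Intrinsically Lipschitz regularizers.** Soleymani et al. [2025] assume that $\psi$ is $\mu$-strongly convex and that $|\psi(x')-\psi(x)|^2\le\gamma D_\psi(x'\,\|\,x)$, where $D_\psi$ is the Bregman divergence of $\psi$. Take $x$ to be the minimizer of $\psi$. First-order optimality gives $D_\psi(x'\,\|\,x)\le\psi(x')-\psi(x)$, and so $\psi(x')-\psi(x)\le\gamma$. Thus $\psi/\mu$ has range $\Gamma_\psi=\gamma/\mu$, and Theorem 4.6 replaces their $O(n\Gamma_\psi\log T)$ by $O(n\Gamma_\psi)$. The log barrier, which they treat separately, has infinite range and is not covered.

**Convex games.** Let $\mathcal X_i$ lie in the unit $\ell_1$ ball of $\mathbb R^d$ with $d\ge3$, and let $p=1+1/\log d$. The function $\frac12\|x\|_p^2$ is $(p-1)$-strongly convex for $\ell_p$, and $\|x\|_1\le e\|x\|_p$. So $\frac{e^2}{2(p-1)}\|x\|_p^2$ is a regularizer of range $\frac{e^2}2\log d$ for $\ell_1$, and
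$$\mathrm{Reg}_i^{(T)}=O\big((1+nL)\log d\big).$$

**Finite games.** Negative entropy has range $\log d$. Choosing the smaller of the two values of $\kappa$ gives
$$\mathrm{Reg}_i^{(T)}\le41\min\big\{\max\{1,nL\},\sqrt{2n}\big\}\log d.$$

## 6 Lower Bounds

A *protocol* chooses the whole profile $x^{(t)}$ as a measurable function of all players' past feedback and a random seed. Uncoupled dynamics are a special case. Throughout this section, $n,d\ge2$, $L\in(0,1]$, and
$$m=\lfloor\log_2d\rfloor,\qquad N=nm,\qquad\Lambda=\log N.$$

**Theorem 6.1 (Finite games).** Suppose $\kappa_0:=\min\{\sqrt{n/\Lambda},\,nL/\Lambda\}\ge100$. There are a horizon $T$ and a distribution over $L$-smooth finite games with $n$ players and $d$ actions each such that, for every protocol, with probability at least $0.99$,
$$\frac1n\sum_{i=1}^n\mathrm{Reg}_i^{(T)}\ge10^{-4}\,\kappa_0\,\lfloor\log_2d\rfloor.$$

The hard game has a chain of $T$ hidden directions. The players are rewarded along the first direction that they are not yet jointly exploiting. Once they exploit it, the reward moves to the next direction, so they never earn much. They discover only one direction per round, while a fixed action profile is correlated with all $T$ directions.

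In convex games, utilities may depend on the opponents' strategies themselves, rather than on actions sampled from them. The game can then detect much weaker exploitation.

**Theorem 6.2 (Convex games).** Suppose $\kappa_1:=nL/\Lambda\ge100$ and $d\ge n^5$. There is a horizon $T$ with the following property. For every deterministic protocol, some game on $(\Delta^d,\ell_1)^n$ satisfies Assumption 2.1, has utilities linear in each player's own strategy, and yields
$$\frac1n\sum_{i=1}^n\mathrm{Reg}_i^{(T)}\ge\frac{\kappa_1\log d}{448}.$$

## 7 Conclusion

Constant regret in games needs neither multilinear utilities nor a special regularizer. Lipschitz gradients and a strongly convex regularizer of bounded range suffice. In the parameter ranges of Section 6, the resulting rates are nearly optimal, and they separate finite games ($\sqrt n$) from convex games ($n$). We have not closed the remaining gaps, which for $L=1$ are $\sqrt\Lambda$ and $\Lambda$ respectively. We also leave open whether Theorem 6.2 extends to randomized protocols.

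# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Write $\nu=\nu^{(t)}$ and $y=y^{(t)}$. By the definition of $D$ and by (1),
$$F(\theta_0+\lambda\nu)-F(\theta_0)-\lambda\langle\nu,p_1\rangle=D(\theta_0+\lambda\nu,\theta_1)-D(\theta_0,\theta_1)\le\tfrac12\lambda^2\delta_t^2-D(\theta_0,\theta_1).\tag{2}$$

Let $A=\lambda\langle\nu^{(t-1)},y-p_1\rangle$. Adding the left inequality of (1) in both orders gives
$$\|p_k-p_1\|^2\le(k-1)\lambda\langle\nu^{(t-1)},p_k-p_1\rangle\qquad(1\le k\le M).$$
These inner products are therefore nonnegative, so $A\ge0$. Convexity of the squared norm gives $\|y-p_1\|^2\le(M-1)A$. Hence
$$\lambda\langle\nu,y-p_1\rangle\ge A-\lambda\delta_t\sqrt{(M-1)A}\ge\tfrac12A-\tfrac12(M-1)\lambda^2\delta_t^2.\tag{3}$$

The function $\phi(r)=F(\theta_0+r\lambda\nu^{(t-1)})$ is convex, with $\phi'(k)=\lambda\langle\nu^{(t-1)},p_k\rangle$. Since $\phi'(k)\ge\phi(k)-\phi(k-1)$,
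$$MA=\sum_{k=2}^M\big(\phi'(k)-\phi'(1)\big)\ge\phi(M)-\phi(1)-(M-1)\phi'(1)=D(\theta_M,\theta_1).$$
Subtract (3) from (2) and insert this lower bound on $A$. ∎

### A.2 Proof of Proposition 4.2

Sum Lemma 4.1 over an initial segment $I$ of an epoch. The $F$ terms telescope to $F(\lambda\sum_{t\in I}\nu^{(t)})-F(0)$. This is at least $\lambda\sum_{t\in I}\langle\nu^{(t)},x\rangle-R$ for every $x\in\mathcal X$.

The points $x^{(t)}$ and $y^{(t)}$ differ in at most $M-1$ rounds, and each such round costs at most $2$. Thus
$$\lambda\,\mathrm{Reg}_I\le R+2(M-1)\lambda+\tfrac12M\lambda^2V_I-\sum_{t\in I}c^{(t)},\tag{4}$$
where $2(M-1)\lambda\le2\eta\le R$.

If round $T$ lies in the first epoch, then $M=1$ and $\lambda=\eta$, and (4) gives the regret bound. Otherwise, let $\lambda$ be the current rate. By (4), the current epoch has regret at most $2R/\lambda+\frac\eta2V^{(T)}$. The preceding epoch has regret at most $-8R/(4\lambda)=-2R/\lambda$, and all earlier epochs have negative regret. Regret is subadditive over intervals, so $\mathrm{Reg}^{(T)}\le\frac\eta2V^{(T)}$.

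For the second claim, note that the epoch had not ended before the last round of $I$. Hence $\mathrm{Reg}_I\ge-8R/\lambda-2$. Substitute this into (4) and use $2\lambda\le R$. ∎

### A.3 Proof of Lemma 4.4

For the norm, (A1) follows from (1). The two averages in (A2) differ by exactly $(p_M-p_0)/M$. Property (A3) holds because $\sin^2$ is $1$-Lipschitz and the diameter is at most $2$.

Now consider negative entropy, for which $Q$ is the softmax map.

*(A1).* The function $(\sqrt u-\sqrt v)^2$ is jointly convex. With $p=Q(\theta)$ and $q=Q(\theta')$, Jensen's inequality gives
$$D(\theta',\theta)=\mathrm{KL}(p\,\|\,q)\ge-2\log\sum_a\sqrt{p[a]q[a]}\ge\|\sqrt p-\sqrt q\|_2^2.$$

*(A2).* Since $M\|v\|_\infty\le1/4$, we have $p_k[a]\ge e^{-1/2}p_l[a]$ for all $0\le k,l\le M$. Call the two averages $y$ and $y'$. Coordinatewise,
$$|\sqrt y-\sqrt{y'}|=\frac{|p_M-p_0|}{M(\sqrt y+\sqrt{y'})}\le\frac{e^{1/4}}M\,|\sqrt{p_M}-\sqrt{p_0}|.$$
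Square, sum over coordinates, and use $e^{1/2}<2$.

*(A3).* The square root of coordinate $a$ of the curve is the Euclidean length of $(\cos\alpha\sqrt{x[a]},\ \sin\alpha\sqrt{y[a]})$. By the reverse triangle inequality, the squared $\rho$-distance between the points at $\alpha$ and $\beta$ is at most
$$2\big[(\cos\alpha-\cos\beta)^2+(\sin\alpha-\sin\beta)^2\big]\le2(\alpha-\beta)^2.\qquad∎$$

### A.4 Proof of Proposition 4.5

Let $t$ be the $s$-th round of an epoch, with $s\ge2$. Since $\theta^{(t)}=\theta^{(t-1)}+\lambda\nu^{(t-1)}$,
$$\hat y:=\frac1M\sum_{k=0}^{M-1}p_k=\frac1M\sum_{k=1}^MQ\big(\theta^{(t-1)}+k\lambda\nu^{(t-1)}\big).$$
This is the formula for $y^{(t-1)}$ with $\nu^{(t-1)}$ in place of $\nu^{(t-2)}$. By (A1) and (1),
$$\rho(\hat y,y^{(t-1)})^2\le M^2\lambda^2\delta_{t-1}^2\le\eta^2\delta_{t-1}^2.$$

By the triangle inequality, Cauchy–Schwarz and (A1),
$$\rho(p_M,p_0)^2\le(2+4M)\Big(\tfrac12\rho(p_0,p_1)^2+\tfrac1{4M}\rho(p_M,p_1)^2\Big)\le6Mc^{(t)}.$$
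So (A2) gives $\rho(y^{(t)},\hat y)^2\le12c^{(t)}/M$.

To pass from $x^{(t-1)}$ to $x^{(t)}$, first replace $y^{(t-1)}$ by $y^{(t)}$ and then change the angle. Joint convexity and (A3) give
$$\rho(x^{(t)},x^{(t-1)})\le2(\alpha_s-\alpha_{s-1})+\rho(y^{(t)},\hat y)+\rho(\hat y,y^{(t-1)}).$$
For $s=1$ we have $x^{(t-1)}=\bar x$ and $\alpha_0=0$, so the first term alone is an upper bound.

Square and sum over an initial segment $I$ of the epoch. Using $\sum_s4(\alpha_s-\alpha_{s-1})^2\le\pi^2/M$, Proposition 4.2 and $R\ge1/2$,
$$\sum_{t\in I}\rho(x^{(t)},x^{(t-1)})^2\le\frac{3\pi^2}M+\frac{36}M\Big(11R+\tfrac12M\lambda^2V_I\Big)+3\eta^2V_I\le\frac{456R}M+21\eta^2V_I.$$
Finally, sum over epochs and use $456\sum_jj^{-2}<760$. ∎

### A.5 Proof of Theorem 4.6

We first show that in both cases there are admissible metrics $\rho_j$ with
$$\|\nu_i(x)-\nu_i(x')\|_*^2\le\frac{\kappa^2}n\sum_j\rho_j(x_j,x_j')^2.\tag{5}$$
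For $\kappa=\max\{1,nL\}$, take the norm distances and apply Cauchy–Schwarz to Assumption 2.1.

For $\kappa=\sqrt{2n}$, take the Hellinger distances. Let $P,P'$ be the product distributions of the opponents of $i$ under $x,x'$, and let $\beta_j=\sum_a\sqrt{x_j[a]x_j'[a]}\in[0,1]$. Then
$$\|\nu_i(x)-\nu_i(x')\|_\infty^2\le\|P-P'\|_1^2\le4\|\sqrt P-\sqrt{P'}\|_2^2=8\Big(1-\prod_{j\ne i}\beta_j\Big)\le8\sum_j(1-\beta_j).$$
The right side equals $2\sum_j\rho_j(x_j,x_j')^2$, which proves (5).

Let $V=\max_iV_i^{(T)}$. The first round contributes at most $1\le2\kappa^2R$ to each $V_i^{(T)}$. By (5) and Proposition 4.5,
$$V\le762\kappa^2R+21\kappa^2\eta^2V=762\kappa^2R+\tfrac{21}{400}V.$$
Hence $V\le805\kappa^2R$. Proposition 4.2 now gives $\mathrm{Reg}_i^{(T)}\le(20+\frac{805}{40})\kappa R\le41\kappa R$.

The safeguard is the switching device used by Soleymani et al. [2025]. A player abandons FOFTRL after the first round in which $V^{(t)}>805\kappa^2R$. We have just shown that this never happens in self-play. Up to and including that round, $V^{(t)}\le805\kappa^2R+4$, so Proposition 4.2 still gives regret at most $41\kappa R$.

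The player then starts FTRL with rates $\sqrt{R/t}$, whose regret is $O(\sqrt{RT})$ for utilities of dual norm at most $1$ [Orabona, 2019]. On the simplex it may use negative entropy for this phase. ∎

## B Proofs for Section 6

### B.1 A Smooth Stopping Rule

Both constructions select the first small coordinate of a vector by comparing with noisy thresholds, much as the sparse vector technique does [Dwork and Roth, 2014].

Fix $\tau\ge0$ and $w>0$, and let $E_1,\dots,E_T$ be independent exponential variables of mean $1$. For $z\in\mathbb R^T$, let $\omega_k(z)$ be the probability that $k$ is the first index with $z_k\le\tau+wE_k$. Explicitly,
$$\omega_k(z)=h(z_k)\prod_{l<k}(1-h(z_l)),\qquad h(u)=\min\{1,e^{-(u-\tau)/w}\}.$$

**Lemma B.1.** For all $z,z'\in\mathbb R^T$:

- **(a)** $\sum_k\omega_k(z)\le1$. If $z_l\le\tau$, then equality holds and $\omega_k(z)=0$ for all $k>l$.
- **(b)** $\|\omega(z)-\omega(z')\|_1\le\frac2w\|z-z'\|_\infty$.
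- **(c)** $\sum_k\omega_k(z)z_k\le\tau+w(1+\log T)$.

*Proof.* Part (a) is immediate. Part (c) follows from $\mathbb E\max_kE_k=\sum_{k\le T}1/k\le1+\log T$.

For (b), the vector $\omega$ is affine in $h(z_l)$, with a slope of $\ell_1$ norm at most $2\prod_{k<l}(1-h(z_k))$. Away from $\tau$ we have $|h'|\le h/w$, so $\|\partial_l\omega\|_1\le2\omega_l/w$. Sum over $l$ and integrate along the segment from $z$ to $z'$, on which $\omega$ is continuous and piecewise smooth. ∎

### B.2 Adaptive Measurements of a Gaussian Vector

**Lemma B.2.** Let $\zeta$ be a standard Gaussian vector, $v$ a fixed vector, and $\beta>0$. A deterministic procedure makes a fixed number of adaptively chosen linear measurements of its input. Let $\Pi$ be the orthogonal projection onto the span of the measurement vectors used on input $\zeta$. Then the total variation distance between the outcomes on inputs $\zeta$ and $\zeta+v$ is at most
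$$\Pr\big[\|\Pi v\|_2^2>\beta\big]+\tfrac12\sqrt\beta.$$

*Proof.* By Gram–Schmidt, we may assume that each measurement vector $e_l$ is either zero or a unit vector orthogonal to the earlier ones. Given the past, a nonzero measurement has law $\mathcal N(0,1)$ on the first input and $\mathcal N(\langle e_l,v\rangle,1)$ on the second.

Halt the procedure just before any measurement that would make $\sum_l\langle e_l,v\rangle^2$ exceed $\beta$. By the chain rule, the KL divergence between the two halted outcomes is at most $\beta/2$. By Pinsker's inequality, their total variation distance is at most $\frac12\sqrt\beta$.

Write $\Pr_0$ and $\Pr_v$ for the laws on the two inputs. For every event $\mathcal E$ about the full outcome,
$$\Pr\nolimits_0[\mathcal E]\le\Pr\nolimits_0[\mathcal E,\text{ no halt}]+\Pr\nolimits_0[\text{halt}]\le\Pr\nolimits_v[\mathcal E]+\tfrac12\sqrt\beta+\Pr\big[\|\Pi v\|_2^2>\beta\big].\qquad∎$$

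### B.3 Proof of Theorem 6.1

The distribution over games will not depend on the protocol. We may therefore fix the seed and treat the protocol as deterministic. We extend it measurably to all real-valued feedback.

**Parameters.** Let
$$w=\max\{\sqrt{n/\Lambda},\,1/L\},\qquad\tau=6w\Lambda,\qquad T=bm,$$
where $b$ is the largest odd integer not exceeding $(\kappa_0/100)^2$. The hypothesis implies $n\ge10^4$ and $\Lambda\ge1$. It also gives
$$\kappa_0=\frac n{w\Lambda},\qquad\frac nw\le w\Lambda,\qquad1\le w\le n,\qquad T\le N,\qquad b\ge\tfrac13(\kappa_0/100)^2.$$
By Hoeffding's inequality, a sum of at most $n$ independent variables in $[-1,1]$ deviates from its mean by more than $\tau$ in a given direction with probability at most
$$e^{-\tau^2/2n}\le N^{-18}.\tag{6}$$

**The chain.** Each player's actions are the vectors $a_i\in\{\pm1\}^m$. If $d>2^m$, the remaining actions are duplicates. Fix a map $\ell:[T]\to[m]$ that takes each value exactly $b$ times. Draw $\sigma=(\sigma_1,\dots,\sigma_T)$ with independent uniform $\sigma_k\in\{\pm1\}^n$, and set
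$$\xi_k(a)=\sum_j\sigma_{k,j}\,a_{j,\ell(k)},\qquad\xi_k^{-i}(a)=\sum_{j\ne i}\sigma_{k,j}\,a_{j,\ell(k)}.$$

Let $\mathcal I$ be the set of triples $\iota=(i,r,a_{-i})$ with $i\in[n]$ and $r\in[m]$, so that $|\mathcal I|\le N2^N$. A vector $G\in\mathbb R^{\mathcal I}$ defines the game
$$\mathcal U_i(a)=\frac13\sum_{r=1}^ma_{i,r}\,G[i,r,a_{-i}].$$
The feedback of one round is determined by the $N$ linear measurements $\mathbb E_{a_{-i}\sim x_{-i}}G[i,r,a_{-i}]$. Let $\mathcal H_k(G)$ list the values of these measurements over the first $k$ rounds. It determines the profiles played in the first $k+1$ rounds.

Level $k$ of the chain is the vector
$$g_k[i,r,a_{-i}]=\omega_k(\xi^{-i}(a))\,\sigma_{k,i}\,\mathbf 1\{r=\ell(k)\}.$$
It depends only on $\sigma_{\le k}$.

**The mask.** Let $\zeta_1,\dots,\zeta_T$ be independent standard Gaussian vectors in $\mathbb R^{\mathcal I}$, independent of $\sigma$. Starting from $\Sigma_T=0$, define by backward recursion
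$$Z_k=g_k+\Sigma_k^{1/2}\zeta_k\quad(k\le T),\qquad\Sigma_k=N^{10}\,\mathbb E\big[Z_{k+1}Z_{k+1}^\top\mid\sigma_{<k}\big]\quad(k<T).$$
The noise at each level thus has the shape of the next level, greatly magnified. Let $G_k=Z_1+\dots+Z_k$, which is a function of $(\sigma_{\le k},\zeta_{\le k})$. The hard game is $G_T$. Write $W=\sum_k\Sigma_k^{1/2}\zeta_k$ for its total noise.

**Step 1: The mask is small.** Let $\chi_k[\iota]$ indicate that $\xi_l^{-i}(a)>\tau$ for all $l\le k$, with $\chi_0=1$. Lemma B.1(a) gives $|g_{k+1}[\iota]|\le\chi_k[\iota]$. By (6), $\mathbb E[\chi_k[\iota]\mid\sigma_{<k}]\le N^{-18}\chi_{k-1}[\iota]$.

We claim that $\Sigma_k[\iota,\iota]\le2N^{-8}\chi_{k-1}[\iota]$. This is clear for $k=T$. If it holds for $k+1$, then
$$\Sigma_k[\iota,\iota]=N^{10}\,\mathbb E\big[g_{k+1}[\iota]^2+\Sigma_{k+1}[\iota,\iota]\mid\sigma_{<k}\big]\le2N^{10}\,\mathbb E\big[\chi_k[\iota]\mid\sigma_{<k}\big]\le2N^{-8}\chi_{k-1}[\iota].$$

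Given $\sigma$, each entry of $W$ is therefore a centered Gaussian of variance at most $2N^{-7}$. Except with probability $2N2^Ne^{-N^5/4}$, all entries are at most $1/N$ in absolute value. In that case
$$\sum_r|W[i,r,a_{-i}]|\le1/n\le1/w\qquad\text{for all }i,a_{-i}.\tag{7}$$

Under (7), all utilities lie in $[-2/3,2/3]$. Changing one opponent's action changes $\xi^{-i}$ by at most $2$ in $\ell_\infty$. By Lemma B.1(b) and (7), it changes $\mathcal U_i$ by at most $\frac13(4/w+2/w)\le2L$. Changing the opponents' mixed strategies one at a time then shows that the game is $L$-smooth. When (7) fails, we output the zero game instead and count this as a failure.

**Step 2: Each round reveals one level.** For $0\le k<T$, let $\epsilon_k$ be the total variation distance between $(\sigma,\mathcal H_k(G_{k+1}))$ and $(\sigma,\mathcal H_k(G_k))$. Clearly $\epsilon_0=0$. We show that $\epsilon_k\le\epsilon_{k-1}+N^{-2}$ for $1\le k<T$.

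By the definition of $\Sigma_k$, the vector $Z_{k+1}$ lies in the range of $\Sigma_k$ almost surely. Let $v=(\Sigma_k^{1/2})^+Z_{k+1}$, where $+$ denotes the pseudoinverse. Then $v$ is a function of $(\sigma,\zeta_{k+1})$, and
$$\mathbb E[vv^\top\mid\sigma_{<k}]\preceq N^{-10}I,\qquad G_{k+1}=G_{k-1}+g_k+\Sigma_k^{1/2}(\zeta_k+v).$$
So $G_{k+1}$ is obtained from $G_k$ by replacing $\zeta_k$ with $\zeta_k+v$.

Condition on $\sigma$ and on all $\zeta_l$ with $l\ne k$. Measuring $G_k$ along a vector $q$ is then equivalent to measuring $\zeta_k$ along $\Sigma_k^{1/2}q$. Apply Lemma B.2 with $\beta=N^{-4}$ and average over the conditioning to get
$$\epsilon_k\le\Pr\big[\|\Pi v\|_2^2>N^{-4}\big]+\tfrac12N^{-2}.$$
Here $\Pi$ has rank at most $kN\le N^2$ and is a function of $(\sigma_{<k},\mathcal H_{k-1}(G_k))$.

Let $\Pi'$ be the same function of $(\sigma_{<k},\mathcal H_{k-1}(G_{k-1}))$. The vector $\zeta_{k+1}$ is independent of $(\sigma,G_{k-1},G_k)$. Hence replacing $\Pi$ by $\Pi'$ changes the probability above by at most $\epsilon_{k-1}$.

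Now $\Pi'$ depends only on $(\sigma_{<k},\zeta_{<k})$, so it is independent of $v$ given $\sigma_{<k}$. Therefore $\mathbb E\|\Pi'v\|_2^2\le N^2\cdot N^{-10}$. Markov's inequality gives
$$\epsilon_k\le\epsilon_{k-1}+N^{-4}+\tfrac12N^{-2}\le\epsilon_{k-1}+N^{-2}.$$
It follows that $\epsilon_{T-1}\le1/N$.

In the game $G_{T-1}$, the profiles $x^{(1)},\dots,x^{(T)}$ are independent of $\sigma_T$. By (6) and Markov's inequality, the event
$$\sum_{t=1}^T\Pr_{a\sim x^{(t)}}\big[\xi_T(a)\le\tau\big]\ge T/2\tag{8}$$
fails in that game with probability at most $2N^{-18}$. This event is determined by $(\sigma,\mathcal H_{T-1})$. So in $G_T$ it fails with probability at most $2N^{-18}+1/N$.

**Step 3: A good comparator.** Let $a^*_{i,r}$ be the majority of the $b$ signs $\sigma_{k,i}$ with $\ell(k)=r$. If $S$ is a sum of $b$ independent uniform signs, Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{b/3}$. By symmetry,
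$$\mathbb E\,\xi_k(a^*)=\frac{n\,\mathbb E|S|}b\ge\frac n{\sqrt{3b}}\ge57w\Lambda.$$
The $n$ terms of $\xi_k(a^*)$ are independent. By (6), except with probability $TN^{-18}$,
$$\xi_k(a^*)\ge50w\Lambda\qquad\text{for all }k.\tag{9}$$

**Step 4: The regret.** The events (7), (8) and (9) hold together with probability at least $1-2/N\ge0.99$. Assume they hold, and fix a pure profile $a$.

Consider the quantity $3[\mathcal U_i(a_i^*,a_{-i})-\mathcal U_i(a)]$. Dropping $W$ changes it by at most $2/w$. Replacing $\omega(\xi^{-i}(a))$ by $\omega(\xi(a))$ changes it by at most $4/w$, by Lemma B.1(b). Summing over $i$ and using Lemma B.1(a) and (c),
$$\begin{aligned}3\sum_i\big[\mathcal U_i(a_i^*,a_{-i})-\mathcal U_i(a)\big]&\ge\sum_k\omega_k(\xi(a))\big(\xi_k(a^*)-\xi_k(a)\big)-\frac{6n}w\\&\ge50w\Lambda\,\mathbf 1\{\xi_T(a)\le\tau\}-8w\Lambda-6w\Lambda.\end{aligned}$$
Take the expectation over $a\sim x^{(t)}$, sum over $t$, and use (8). This gives $3\sum_i\mathrm{Reg}_i^{(T)}\ge11w\Lambda T$. Hence
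$$\frac1n\sum_i\mathrm{Reg}_i^{(T)}\ge\frac{11\,bm}{3\kappa_0}\ge10^{-4}\kappa_0m.\qquad∎$$

### B.4 Proof of Theorem 6.2

**Parameters.** Use the stopping rule of B.1 with $\tau=0$ and $w=2/L$. Let
$$\varepsilon=28/\kappa_1,\qquad T=\lfloor\log d/(2\varepsilon^2)\rfloor.$$
Then $\Lambda\ge1$, $\varepsilon\le0.28$, and $\log d/(4\varepsilon^2)\le T\le N^2$. Since $d\ge n^5$ and $\log d\le10d^{1/10}$, we also have $12T\le n^2\log d/130\le\sqrt d$.

**The game.** Given vectors $r_{i,k}\in[-1,1]^d$ for $i\in[n]$ and $k\in[T]$, define
$$s_{j,k}(x)=\max_{l\ge k}|\langle r_{j,l},x_j\rangle|,\qquad z_k^{-i}(x)=\sum_{j\ne i}s_{j,k}(x),\qquad\nu_i(x)=\sum_k\omega_k(z^{-i}(x))\,r_{i,k}.$$
Let $\mathcal U_i(x)=\langle\nu_i(x),x_i\rangle$. The vector $\nu_i(x)$ does not depend on $x_i$, so it is the gradient of $\mathcal U_i$ in $x_i$. Each $s_{j,k}$ is $1$-Lipschitz in $x_j$ for $\ell_1$. Assumption 2.1 thus follows from Lemma B.1(a) and (b).

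**Choosing the vectors.** We choose $r_{i,k}$ after seeing $x^{(k)}$. We also maintain a comparator $q_{i,k}\in\Delta^d$, starting from the uniform distribution $q_{i,0}$. Drop the index $i$, and write $\odot$ for the coordinatewise product.

Let $r_k$ be a vertex of the polytope of vectors in $[-1,1]^d$ that are orthogonal to all of
$$x^{(1)},\dots,x^{(k)},\qquad q_{k-1},\qquad q_{k-1}\odot q_{k-1},\qquad q_{k-1}\odot r_l\quad(l<k).$$
There are at most $3T$ linear constraints. So, as in Beck and Fiala [1981], all but $3T$ coordinates of $r_k$ equal $\pm1$.

Set $q_k=q_{k-1}\odot(\mathbf 1+\varepsilon r_k)$. The constraints imply that $q_k\in\Delta^d$, that $\langle r_l,q_k\rangle=\langle r_l,q_{k-1}\rangle$ for $l<k$, and that $\|q_k\|_2^2\le(1+\varepsilon^2)\|q_{k-1}\|_2^2$. Hence $\|q_k\|_2^2\le e^{\varepsilon^2T}/d\le d^{-1/2}$ for all $k\le T$.

By Cauchy–Schwarz, the fractional coordinates of $r_k$ have $q_{k-1}$-mass at most $\sqrt{3T}\,d^{-1/4}\le1/2$. Therefore
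$$\langle r_k,q_T\rangle=\langle r_k,q_k\rangle=\varepsilon\sum_aq_{k-1}[a]\,r_k[a]^2\ge\varepsilon/2.\tag{10}$$

**Consistency.** Every $r_{j,l}$ with $l\ge t$ is orthogonal to $x_j^{(t)}$. So $z^{-i}(x^{(t)})$ is determined by the vectors chosen before round $t$, and its $t$-th coordinate is $0$. By Lemma B.1(a), $\nu_i(x^{(t)})$ is a convex combination of $r_{i,1},\dots,r_{i,t}$ with known weights. The feedback of round $t$ can thus be computed in round $t$, and it agrees with the final game.

**The regret.** By (10), the comparator $q_{i,T}$ earns at least $\varepsilon/2$ in every round.

To bound the players' earnings in round $t$, use the same variables $E_k$ for all players. Let $k_i$ be the first index with $z_k^{-i}(x^{(t)})\le wE_k$, and let $i_0$ minimize $k_i$. Each $s_{i,k}$ lies in $[0,1]$ and is nonincreasing in $k$. So at $x^{(t)}$,
$$\sum_is_{i,k_i}\le1+z^{-i_0}_{k_{i_0}}\le1+w\max_kE_k.$$
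Taking expectations over the $E_k$,
$$\sum_i\langle\nu_i^{(t)},x_i^{(t)}\rangle\le1+w(1+\log T)\le\frac{7\Lambda}L=\frac{n\varepsilon}4.$$
The average regret is therefore at least
$$\frac{T\varepsilon}4\ge\frac{\log d}{16\varepsilon}=\frac{\kappa_1\log d}{448}.\qquad∎$$
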